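# Sharp Discretization Bounds for Personalized Pricing with Fixed Group Fairness Budgets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A seller who personalizes prices may have to keep the price distributions of different groups close. Chen, Xu, Zhao and Zhou (FAccT 2023) bounded the revenue lost by using only $l$ equally spaced prices. Their bound is $O(1/l)$ under total variation distance (TVD) and earth mover's distance (EMD), and $O(1/l^2)$ under TVD with smooth demand. They left lower bounds and other distances open.

We address both questions when the discrete and continuous problems have the same fairness budgets. Let $h$ be the price spacing. If the total revenue curvature is bounded below by $-M$, the gap is at most $Mh^2/8$ under TVD, EMD and every $f$-divergence, and this bound is attained. If customer types have a density and revenue is smooth and satisfies a twist condition, the gap under TVD or EMD equals $Ch^2/24+o(h^2)$, for any number of groups and any budgets. The constant $C$ is given by the revenue curvature at the optimal prices, and it is positive unless only the two extreme prices are used. For a finite sample with smooth, strongly concave revenue, a faster rate than $1/l^2$ occurs along a subsequence but, apart from the same exception, never along all $l$. We also show that recomputing an EMD budget on the grid can bring back a gap of order $1/l$.

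**KEYWORDS:** personalized pricing, group fairness, statistical parity, discretization, optimal transport

## 1 INTRODUCTION

Personalized pricing raises revenue, but it can give protected groups systematically different prices. Statistical parity limits this effect by bounding the distance between the groups' price distributions. We call the bound a *fairness budget*. With a continuum of prices the resulting problem is infinite-dimensional, so one solves a linear program over $l$ prices instead. The revenue gap between the two problems tells the seller how large $l$ must be.

Chen et al. [5] introduced this program. They proved an $O(1/l)$ gap for Lipschitz demand and, under TVD only, an $O(1/l^2)$ gap for twice continuously differentiable demand. Their experiments suggested that the true rate might be faster, and they proposed studying lower bounds and other distances, such as the KL divergence. We know of no later improvement. Our contributions, for fixed budgets unless stated otherwise, are as follows.

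- **A sharp second-order bound.** Under a one-sided curvature condition we find the exact worst-case gap (Theorem 1). This improves the EMD rate from $1/l$ to $1/l^2$, covers the KL divergence, and weakens the smoothness needed for TVD.
- **The leading term for each instance.** For TVD and EMD, with smooth revenue, a type density and a twist condition, we compute $\lim l^2(r^*-r^l)$ (Theorem 2). No concavity is needed. The limit is positive unless only the extreme prices are used, so the suggested faster rate does not occur. This is our main result.
- **Finite samples.** For TVD and EMD with smooth, strongly concave revenue, the rescaled gap has lower limit zero and, outside the extreme-price case, a positive upper limit (Theorem 3).
- **The scope of the rate.** Recomputing budgets on the grid preserves the TVD bound for large $l$ in a sample with unique unconstrained prices, but can destroy the EMD bound (Proposition 4). Under the Wasserstein distance $W_q$ with $1<q<\infty$, positive budgets and smooth revenue, the worst-case exponent is $\min\{q,2\}$ (Proposition 5).

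### 1.1 Related Literature

**Fair and coarse pricing.** Cohen et al. [7] constrain differences between group prices, and Kallus and Zhou [9] constrain mean personalized prices. The closest work is [5], whose model we use. Our comparisons refer to the statements in its main text. Zhang and Misra [18] connect a limited number of treatments with quantization, and Jin and Li [8] bound the cost of few prices under scarce inventory. Neither constrains the distances between group price distributions.

**Algorithmic fairness.** Discretizing the output is standard in regression under statistical parity [1, 6]. Wang et al. [16] treat pairwise Wasserstein budgets through quantile functions, as we do in Lemma 1(b). Their algorithm discretizes ranks rather than output values.

**Quantization and optimal transport.** The mean-preserving rounding behind Theorem 1 is a known device. It underlies dual quantization [11], and Rowland et al. [13] use it as a nonexpansive projection of distributions. The mean squared error $h^2/12$ of nearest-point rounding goes back to Bennett [3], and Wolansky [17] gives quantization estimates for transport through finitely many intermediate points. With zero budgets, our problem is the matching-for-teams problem of Carlier and Ekeland [4]. We borrow their use of duality and the twist condition. Absolute continuity results in that setting are due to Agueh and Carlier [2] and Pass [12]. Theorem 2 needs further arguments because positive budgets allow different price distributions across groups, and because nearest-point rounding can violate an EMD budget.

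Section 2 gives the model, Section 3 the results and Section 4 examples. The proofs are in the Appendix.

## 2 MODEL

### 2.1 Problem Setup

Prices lie in $I=[\underline p,\bar p]\subset(0,\infty)$, whose interior is $I^\circ$. For $l\ge2$, the grid $P_l$ consists of
$$p_j=\underline p+(j-1)h,\qquad j\in[l],\qquad h=\frac{\bar p-\underline p}{l-1}.$$

Group $u\in[k]$ has weight $w_u>0$ and a distribution $\mu_u$ of customer types $\theta$. A customer has demand $D_u(\theta,p)$ and weighted revenue $R_u(\theta,p)=w_u\,p\,D_u(\theta,p)$. We assume that $R_u$ is bounded, measurable, and continuous in $p$. In the *sample model* of [5], $\mu_u$ is uniform on $n_u$ customers and $w_u=n_u$.

A policy $\pi=(\pi_u)$ gives each group a joint distribution of type and price with type marginal $\mu_u$. Its price marginal is $\alpha_u$, with distribution function $F_u$. Its revenue is $\operatorname{Rev}(\pi)=\sum_u\int R_u\,d\pi_u$.

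### 2.2 Distance Metrics and Fairness Measure

The two main distances are
$$\mathrm{TVD}(\alpha_u,\alpha_v)=\tfrac12|\alpha_u-\alpha_v|(I),\qquad \mathrm{EMD}(\alpha_u,\alpha_v)=\int_I|F_u-F_v|\,dp .$$

**Definition 1.** Given a distance $d$ and budgets $\epsilon_{uv}\ge0$, a policy, or its tuple of price distributions, is *fair* if $d(\alpha_u,\alpha_v)\le\epsilon_{uv}$ for all $u\ne v$.

For symmetric $d$ we take symmetric budgets.

### 2.3 Optimization with Continuous and Discrete Prices

Let $r^*$ be the supremum of revenue over fair policies, and $r^l$ the supremum over fair policies with prices in $P_l$. The continuous problem in [5] uses price densities. For TVD and EMD this gives the same $r^*$: replace $p$ by $(1-t)p+tU$, with $U$ independent and uniform on $I$, and let $t\downarrow0$.

In [5] the budgets are $\epsilon_{uv}=\delta\,d(\tilde\alpha_u,\tilde\alpha_v)$, where $\tilde\alpha$ comes from the unconstrained optimum and $\delta\ge0$. **We use the budgets of the continuous problem in both problems.** Computing them takes one scalar maximization per customer. Read literally, program (13) of [5] recomputes $\tilde\alpha$ on the grid. Proposition 4 treats that version.

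## 3 ALGORITHM AND THEORETICAL RESULTS

### 3.1 Linear Program and Threshold Rounding

In the sample model with TVD or EMD, $r^l$ is the value of a linear program in the probabilities of offering each grid price to each customer [5]. To bound it from below, we round a continuous policy.

Choose thresholds $t_j\in[p_j,p_{j+1})$. Let $T_t$ send $[p_j,t_j]$ to $p_j$ and $(t_j,p_{j+1}]$ to $p_{j+1}$. We draw $t$ at random, independently of the customer and with the same law in every group. By the data-processing inequality, this increases neither TVD nor any $f$-divergence. On $[p_j,p_{j+1})$, the rounded distribution function of group $u$ equals $\mathbb E F_u(t_j)$. Writing $G_{uv}=F_u-F_v$, we get
$$\text{EMD after rounding}=h\sum_j|\mathbb E\,G_{uv}(t_j)|\le h\,\mathbb E\sum_j|G_{uv}(t_j)|.\tag{1}$$

Theorem 1 uses uniform thresholds. Theorem 2 uses thresholds near the cell midpoints, balanced so that all budgets hold exactly.

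### 3.2 Theoretical Results

**Theorem 1.** *Let $d$ be TVD, EMD, the Kolmogorov distance, the absolute difference of means, or any $f$-divergence. Suppose that $R_u(\theta,p)+M_up^2/2$ is convex in $p$ for all $u,\theta$, where $M_u\ge0$, and let $M=\sum_uM_u$. Then*
$$0\le r^*-r^l\le \frac{Mh^2}{8}.$$
*For every $l$, $k$, $(M_u)$ and choice of budgets, equality holds for an instance with linear demand.*

Theorem 2 of [5] assumes $|\partial_pD|\le C_1$ and $|\partial_p^2D|\le C_2$. This implies our condition with $M=(2C_1+\bar pC_2)\sum_u n_u$.

Theorem 1 concerns the worst case. To describe the gap of a given instance, we need heterogeneous customers.

**Assumption 1.** Each $\mu_u$ has a Lebesgue density and compact support $\Theta_u$ inside an open set $\Theta\subseteq\mathbb R^m$. Each $R_u$ is $C^2$ on a neighborhood of $\Theta\times I$. For every $\theta\in\Theta$, the curve $p\mapsto\nabla_\theta R_u(\theta,p)$ is injective on $I$ and its derivative never vanishes (the *twist condition*).

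**Theorem 2.** *Let Assumption 1 hold, let $d$ be TVD or EMD, and fix any budgets. The optimal continuous policy is unique and offers a deterministic price $\rho_u(\theta)$. Its price distributions are absolutely continuous on $I^\circ$. Define*
$$C=\sum_{u=1}^k\int_{\{\rho_u\in I^\circ\}}-\partial_p^2R_u\big(\theta,\rho_u(\theta)\big)\,d\mu_u(\theta).$$
*Then*
$$r^*-r^l=\frac{C}{24}\,h^2+o(h^2).$$
*If almost every customer is offered $\underline p$ or $\bar p$, then $r^l=r^*$ for all $l$. Otherwise $C>0$, and even the best set of $l$ prices, equally spaced or not, has gap $\Omega(1/l^2)$.*

No fairness multiplier appears in $C$. Fairness changes the curvature of each group's Lagrangian, but the proof shows that these changes cancel across groups.

Theorem 2 also describes large samples. Couple a sampled type with a population type and offer both the same price. This preserves the price distributions. Hence, with weights and budgets fixed, $r^*$ and $r^l$ are Lipschitz in each $\mu_u$ for the $W_1$ distance on $\Theta_u$, uniformly in $l$. The expansion therefore holds for samples whose $W_1$ error is $o(1/l^2)$. A fixed sample behaves differently.

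**Theorem 3.** *In the sample model with TVD or EMD, suppose every customer's revenue is $C^2$ with negative second derivative on $I$. Then*
$$\liminf_{l\to\infty}l^2(r^*-r^l)=0.$$
*If some optimal policy uses only $\underline p$ and $\bar p$, the gap is always zero. Otherwise,*
$$0<\limsup_{l\to\infty}l^2(r^*-r^l)<\infty.$$

### 3.3 Scope of the Second-Order Rate

Let $\check r^{\,l}$ be the grid optimum with recomputed budgets $\epsilon^l_{uv}=\delta\,d(\tilde\alpha^l_u,\tilde\alpha^l_v)$, where $\tilde\alpha^l$ comes from an unconstrained optimum on $P_l$.

**Proposition 4.** *Consider the sample model, and suppose each customer's revenue has a unique maximizer on $I$.*

*(a) For TVD and all large $l$, we have $\epsilon^l_{uv}\ge\epsilon_{uv}$, so Theorem 1 also bounds $r^*-\check r^{\,l}$ from above. If no two customers from different groups share a maximizer, then $\check r^{\,l}=r^l$ for large $l$, so Theorem 3 also applies to $\check r^{\,l}$.*

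*(b) For EMD, there is a fixed instance with two customers and linear demand in which $r^*-\check r^{\,l}\ge h/36$ whenever $l\equiv2\pmod3$.*

Thus the first-order EMD bound cannot be improved if budgets are recomputed. Keeping the continuous budgets gives second-order accuracy with a linear program of the same size.

The choice of distance also matters. Recall that EMD is the Wasserstein distance $W_1$.

**Proposition 5.** *Let $d=W_q$ with $1<q<\infty$. Suppose all budgets are positive and the $R_u$ and their first two price derivatives are bounded. Then $r^*-r^l=O(l^{-\min\{q,2\}})$. No larger exponent holds uniformly over instances with given budgets and bounds.*

## 4 EXAMPLES

**Demand models.** Theorem 1 covers exponential and logistic demand with parameters in compact sets. It also covers truncated linear demand $a\max\{0,1-p/c\}$, whose kink is convex. It does not cover the concave kink of truncated log-log demand when that kink lies in $I^\circ$.

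Assumption 1 holds for the following models when the positive parameters have a compactly supported joint density.

| Demand | Type $\theta$ | Reason for the twist condition |
|---|---|---|
| $a(1-p/c)$ with $c>\bar p$ | $(a,c)$ | $\partial_p\partial_cR=2wap/c^2>0$ |
| $ae^{-cp}$ | $(a,c)$ | $\partial_cR/\partial_aR=-ap$ |
| $abe^{-cp}/(1+be^{-cp})$ | $(a,b,c)$ | $\partial_cR/\partial_bR=-bp$ |

**A closed-form gap.** Let $I=[1,3]$, $\sum_uw_u=1$ and $D_u=2\theta-p$, with arbitrary type densities supported in $[1.6,2.9]$. Clipping prices to $[1.6,2.9]$ preserves fairness and does not lower revenue, so the optimal prices are interior. Hence $C=2$ and
$$r^*-r^l\sim\frac1{3(l-1)^2}$$
for TVD and EMD, any number of groups and any budgets. This is one third of the bound in Theorem 1.

## 5 CONCLUSION

With fixed budgets and revenue curvature bounded below, a price grid has second-order error under TVD, EMD and all $f$-divergences. For TVD and EMD we found the exact leading term under Assumption 1, and showed that it vanishes only in the extreme-price case. The corresponding leading term under the KL divergence remains open, as does the extension to several products.

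## REFERENCES

[1] A. Agarwal, M. Dudík, and Z. S. Wu. 2019. Fair regression: Quantitative definitions and reduction-based algorithms. In *ICML*.

[2] M. Agueh and G. Carlier. 2011. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.* 43.

[3] W. R. Bennett. 1948. Spectra of quantized signals. *Bell System Technical Journal* 27.

[4] G. Carlier and I. Ekeland. 2010. Matching for teams. *Economic Theory* 42.

[5] X. Chen, Z. Xu, Z. Zhao, and Y. Zhou. 2023. Personalized pricing with group fairness constraint. In *FAccT*.

[6] E. Chzhen, M. Hebiri, and G. Taturyan. 2024. Regression under demographic parity constraints via unlabeled post-processing. arXiv:2407.15453.

[7] M. C. Cohen, A. N. Elmachtoub, and X. Lei. 2022. Price discrimination with fairness constraints. *Management Science*.

[8] Y. Jin and Y. Li. 2026. Coarse price discrimination. arXiv:2611.29933.

[9] N. Kallus and A. Zhou. 2021. Fairness, welfare, and equity in personalized pricing. In *FAccT*.

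[10] D. G. Luenberger. 1969. *Optimization by Vector Space Methods*. Wiley.

[11] G. Pagès and B. Wilbertz. 2012. Intrinsic stationarity for vector quantization: Foundation of dual quantization. *SIAM J. Numer. Anal.* 50.

[12] B. Pass. 2012. Multi-marginal optimal transport and multi-agent matching problems: Uniqueness and structure of solutions. arXiv:1210.7372.

[13] M. Rowland, M. G. Bellemare, W. Dabney, R. Munos, and Y. W. Teh. 2018. An analysis of categorical distributional reinforcement learning. In *AISTATS*.

[14] F. Santambrogio. 2015. *Optimal Transport for Applied Mathematicians*. Birkhäuser.

[15] M. Sion. 1958. On general minimax theorems. *Pacific J. Math.* 8.

[16] W. Wang, X. Zhang, and R. K. W. Wong. 2026. Fair regression under approximate demographic parity. arXiv:2610.25796.

[17] G. Wolansky. 2015. Semi-discrete approximation of optimal mass transport. arXiv:1502.04309.

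[18] W. W. Zhang and S. Misra. 2026 version. Coarse personalization. arXiv:2204.05793.

## A PROOF OF THEOREM 1

Round a fair policy with each $t_j$ uniform on its cell. A price $p\in[p_j,p_{j+1}]$ moves up with probability $(p-p_j)/h$, so its mean is preserved. Also, $\mathbb E G_{uv}(t_j)$ is the average of $G_{uv}$ over the cell. Hence the Kolmogorov distance does not increase, and by (1) neither does EMD. Section 3.1 covers TVD and $f$-divergences, so the rounded policy is fair.

Jensen's inequality for $R_u+M_up^2/2$ gives
$$R_u(\theta,p)-\mathbb E R_u(\theta,T_tp)\le\frac{M_u}2\operatorname{Var}(T_tp)=\frac{M_u}2(p-p_j)(p_{j+1}-p)\le\frac{M_uh^2}8.\tag{2}$$
Integrate, sum over $u$, and take the supremum over fair policies.

For equality, let $R_u=M_up(c-p)/2$ with $c=p_{l-1}+p_l$. Offering everyone $c/2$ is fair and optimal. The nearest grid prices are at distance $h/2$, so the gap is $Mh^2/8$. ∎

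## B PROOF OF THEOREM 2

### B.1 Two Descriptions of Fairness

Let $Q=\{\mathbf x\in I^k:\ x_u=x_v\text{ whenever }\epsilon_{uv}=0\}$.

**Lemma 1.** *(a) A tuple $(\alpha_u)$ is fair for TVD if and only if there are nonnegative measures $\beta_S$, for $\emptyset\ne S\subseteq[k]$, such that*
$$\alpha_u=\sum_{S\ni u}\beta_S,\qquad\sum_{S:\,|S\cap\{u,v\}|=1}\beta_S(I)\le2\epsilon_{uv}.$$
*(b) It is fair for EMD if and only if the $\alpha_u$ are the marginals of a random vector $\mathbf x\in Q$ with $\mathbb E|x_u-x_v|\le\epsilon_{uv}$ for every positive budget.*

*Proof.* (a) Sufficiency is the triangle inequality. For necessity, let $f_u$ be the density of $\alpha_u$ with respect to $\nu=\sum_u\alpha_u$. Let $b_S(p)$ be the length of the set of $y\ge0$ for which $\{u:f_u(p)>y\}=S$. Then $f_u=\sum_{S\ni u}b_S$ and $|f_u-f_v|=\sum_{|S\cap\{u,v\}|=1}b_S$. Take $\beta_S=b_S\nu$.

(b) EMD is the minimum of $\mathbb E|x_u-x_v|$ over couplings. The choice $x_u=F_u^{-1}(U)$, with one uniform $U$, attains it for all pairs at once [14, Ch. 2]. ∎

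We use the Lagrange multiplier theorem [10, Ch. 8] in the following form. Suppose a linear functional has a finite supremum over a convex set subject to finitely many linear inequalities, and some point satisfies them strictly. Then, for some nonnegative multipliers, this value equals the supremum of the Lagrangian over the whole set, and every optimizer maximizes the Lagrangian. In Lemma 1(b), a common constant price satisfies all the inequalities strictly.

### B.2 Duality

Let $L$ bound $|\partial_pR_u|$ and $|\partial_p^2R_u|$ on $\Theta_u\times I$ for all $u$. Let $\mathcal K$ be the set of $L$-Lipschitz functions $\phi$ on $I$ with $\phi(\underline p)=0$ and $\phi+Lp^2/2$ convex. It is convex and compact in the supremum norm. The set $\mathcal F$ of fair tuples is convex and weakly compact. An optimal policy exists by weak compactness.

By Kantorovich duality [14, Ch. 1], the largest revenue from group $u$ with price distribution $\alpha_u$ is the infimum of $\int\psi\,d\mu_u+\int\phi\,d\alpha_u$ over continuous pairs with $\psi(\theta)+\phi(p)\ge R_u(\theta,p)$ on $\Theta_u\times I$. Replacing $\phi$ by $\max_{\theta\in\Theta_u}(R_u(\theta,\cdot)-\psi(\theta))$ and normalizing, we may restrict to $\phi_u\in\mathcal K$ and
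$$\psi_u(\theta)=\max_{p\in I}\big(R_u(\theta,p)-\phi_u(p)\big).$$

The resulting objective is continuous, convex in $(\phi_u)\in\mathcal K^k$ and affine in $\alpha\in\mathcal F$. Both sets are compact and convex, so Sion's theorem [15] lets us exchange minimum and maximum. We obtain $\phi_1,\dots,\phi_k\in\mathcal K$ with
$$r^*=\sum_u\int\psi_u\,d\mu_u+\max_{\mathcal F}\Phi,\qquad \Phi(\alpha)=\sum_u\int\phi_u\,d\alpha_u.$$
Define the slack $s_u(\theta,p)=\psi_u(\theta)+\phi_u(p)-R_u(\theta,p)\ge0$. Every fair policy satisfies
$$r^*-\operatorname{Rev}(\pi)=\sum_u\int s_u\,d\pi_u+\Big(\max_{\mathcal F}\Phi-\Phi(\alpha)\Big).\tag{3}$$
Both terms are nonnegative. An optimal policy therefore has zero slack almost surely and maximizes $\Phi$.

The function $\psi_u$ is locally Lipschitz on $\Theta$, hence differentiable $\mu_u$-almost everywhere. At such a $\theta$, any zero $p$ of $s_u(\theta,\cdot)$ satisfies $\nabla\psi_u(\theta)=\nabla_\theta R_u(\theta,p)$. By injectivity there is exactly one zero, which we call $\rho_u(\theta)$. So the optimal policy is unique and deterministic. For the rest of Appendix B, $\alpha_u$ denotes its price distribution.

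### B.3 Structure of the Optimal Prices

Write $\phi_S=\sum_{u\in S}\phi_u$.

**Lemma 2.** *There are countably many nonempty sets $S_i\subseteq[k]$, slopes $e_i\in\mathbb R$, open intervals $J_i\subseteq I^\circ$ and nonnegative measures $\beta_i$ such that*
$$\alpha_u|_{I^\circ}=\sum_{i:\,u\in S_i}\beta_i,$$
*and $\beta_i$ is concentrated on the set $A_i$ of maximizers of $\phi_{S_i}(p)-e_ip$ over $J_i$.*

*Proof.* For TVD, take the measures of Lemma 1(a). Moving all the mass of $\beta_S$ to a maximizer of $\phi_S$ preserves fairness. Since $\Phi(\alpha)=\sum_S\int\phi_S\,d\beta_S$ is maximal, $\beta_S$ is already concentrated on the maximizers. Restrict it to $I^\circ$ and take slope zero.

For EMD, the vector $\mathbf x$ of Lemma 1(b) maximizes $\mathbb E\sum_u\phi_u(x_u)$ subject to the constraints there. So, for some $\lambda_{uv}\ge0$, it almost surely maximizes
$$\sum_u\phi_u(x_u)-\sum_{u<v}\lambda_{uv}|x_u-x_v|\quad\text{over }Q.$$
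Partition $Q$ according to the ordering of the coordinates, including ties. Fix an ordering and a maximal block $S$ of tied coordinates with common value $p\in I^\circ$. Moving the block slightly keeps $\mathbf x$ in $Q$. It changes the penalty linearly, with a slope $e$ determined by the ordering and the block. Hence $p$ is a local maximizer of $\phi_S(p)-ep$, and thus a maximizer over some interval with rational endpoints.

For each ordering and block, split the distribution of $p$ on that event according to the first such interval in a fixed enumeration. These pieces are the $\beta_i$. ∎

Let $\phi_u''$ denote the derivative of the right derivative of $\phi_u$. It exists almost everywhere because $\phi_u+Lp^2/2$ is convex. Where it exists, $\phi_u$ has a second-order Taylor expansion. Define
$$\chi_u(\theta)=\phi_u''(\rho_u(\theta))-\partial_p^2R_u(\theta,\rho_u(\theta)).$$

**Lemma 3.** *Each $\alpha_u$ is absolutely continuous on $I^\circ$. For $\mu_u$-almost every $\theta$ with $\rho=\rho_u(\theta)\in I^\circ$, the number $\chi_u(\theta)$ is defined and positive, and*
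$$s_u(\theta,p)=\tfrac12\chi_u(\theta)(p-\rho)^2+o\big((p-\rho)^2\big).\tag{4}$$
*Moreover,*
$$\sum_u\int_{\{\rho_u\in I^\circ\}}\chi_u\,d\mu_u=C.\tag{5}$$

*Proof.* Fix an index in Lemma 2 and drop it from the notation.

*Step 1: derivatives on $A$.* The functions $g_u=\phi_u+Lp^2/2$ are convex. Their sum $g$ over $u\in S$ lies below a parabola $\mathrm{const}+ep+|S|Lp^2/2$ on $J$, and touches it on $A$. So $g$ is differentiable on $A$, with $g'(p)=e+|S|Lp$. The jumps of the one-sided derivatives of the $g_u$ are nonnegative and sum to zero there, so each $g_u$ is differentiable on $A$. For $p<p'$ in $A$, monotonicity gives
$$0\le g_u'(p')-g_u'(p)\le g'(p')-g'(p)=|S|L(p'-p).$$
Thus $\phi_u'$ is $kL$-Lipschitz on $A$ for $u\in S$, and $\phi_S'=e$ on $A$. Almost every point of $A$ is non-isolated, so
$$|\phi_u''|\le kL\ \ (u\in S)\quad\text{and}\quad\sum_{u\in S}\phi_u''=0\qquad\text{almost everywhere on }A.\tag{6}$$

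*Step 2: absolute continuity.* Fix $u\in S$ and extend $\phi_u'|_A$ to a Lipschitz function $\zeta$ on $\mathbb R$. Then $\zeta'=\phi_u''$ almost everywhere on $A$.

By the twist condition, near any point of $\Theta\times I^\circ$ we can write $\theta=(z,y)$ with $z$ a coordinate satisfying $\partial_z\partial_pR_u\ne0$. By the inverse function theorem, $(z,y,p)\mapsto(\partial_pR_u,y,p)$ is a $C^1$ diffeomorphism on some neighborhood $V$. Write its inverse as $z=\Xi(\partial_pR_u,y,p)$. Countably many such neighborhoods cover $\Theta\times I^\circ$.

Suppose $p=\rho_u(\theta)\in A$ and $(\theta,p)\in V$. Since $p$ minimizes $s_u(\theta,\cdot)$, we have $\partial_pR_u(\theta,p)=\zeta(p)$. Therefore
$$z=Z_y(p):=\Xi(\zeta(p),y,p).$$
For fixed $y$, the function $Z_y$ is locally Lipschitz on its open domain, so it maps null sets to null sets. By Fubini's theorem and the countable cover, $\{\theta:\rho_u(\theta)\in E\}$ is null for every null Borel set $E\subseteq A$. The countably many $A_i$ with $u\in S_i$ carry $\alpha_u|_{I^\circ}$, so this measure is absolutely continuous.

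*Step 3: positivity.* By Step 2, $\chi_u$ is defined for almost every type with an interior price. The expansion (4) and $\chi_u\ge0$ follow because $\rho$ is an interior minimizer of the slack. Differentiating $\partial_pR_u(Z_y(p),y,p)=\zeta(p)$, where $\zeta'$ exists, gives
$$\partial_z\partial_pR_u\cdot Z_y'(p)=\zeta'(p)-\partial_p^2R_u.$$
Outside a null set of types, $\chi_u(\theta)=0$ thus forces $z\in Z_y(\{Z_y'=0\})$. A locally Lipschitz function of one variable maps the zero set of its derivative to a null set. Fubini's theorem now gives $\chi_u>0$ for almost every type with an interior price.

*Step 4: cancellation.* Each $\beta_i$ is dominated by some $\alpha_u|_{I^\circ}$, so it is absolutely continuous. By (6), the following sums converge absolutely, and
$$\sum_u\int_{I^\circ}\phi_u''\,d\alpha_u=\sum_i\int\sum_{u\in S_i}\phi_u''\,d\beta_i=0.$$
This is (5). ∎

In particular, $C>0$ whenever a positive mass of customers receives an interior price. If none does, the optimal policy is supported on every $P_l$.

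### B.4 Lower Bound

For $\tau>0$ and $\rho=\rho_u(\theta)\in I^\circ$, let
$$\chi_u^\tau(\theta)=\inf_{p\ne\rho}\frac{2s_u(\theta,p)}{\min\{|p-\rho|,\tau\}^2}.$$
The slack is continuous in $p$ and vanishes only at $\rho$, so it is bounded away from zero outside each neighborhood of $\rho$. Together with (4), this gives $\chi_u^\tau\uparrow\chi_u$ almost everywhere as $\tau\downarrow0$.

By Lemma 3, the measure $E\mapsto\sum_u\int_{\{\rho_u\in E\}}\chi_u^\tau\,d\mu_u$ on $I^\circ$ has a density $\kappa_\tau$, and $\int\kappa_\tau\uparrow C$. By (3), any fair policy with prices in a finite set $P$ satisfies
$$r^*-\operatorname{Rev}(\pi)\ge\sum_u\int\min_{p\in P}s_u(\theta,p)\,d\mu_u\ge\frac12\int\min\{\operatorname{dist}(p,P),\tau\}^2\kappa_\tau(p)\,dp.\tag{7}$$

The function $h^{-2}\operatorname{dist}(p,P_l)^2$ is bounded and has average $1/12$ on every cell. Approximating by continuous functions gives
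$$h^{-2}\int\operatorname{dist}(p,P_l)^2f(p)\,dp\to\frac1{12}\int f\qquad\text{for every }f\in L^1(I).\tag{8}$$
Apply this in (7) and then let $\tau\downarrow0$. We get $\liminf h^{-2}(r^*-r^l)\ge C/24$.

If $C>0$, then some $\kappa_\tau$ exceeds a positive constant on a set $E$ of length $|E|>0$. For any $l$ prices, at least half of $E$ lies at distance at least $|E|/(4l)$ from all of them. So (7) gives a gap of $\Omega(1/l^2)$ for every price set of size $l$.

### B.5 Upper Bound

Let $m_j$ be the midpoint of cell $j$, and let $\xi_t(p)=T_tp-p$. Fix $\eta\in(0,1/2)$ and call $t$ *admissible* if $|t_j-m_j|\le\eta h$ for all $j$. For absolutely continuous $H$, integration by parts gives
$$\int_{p_j}^{p_{j+1}}\xi_tH'\,dp=\int_{p_j}^{p_{j+1}}H\,dp-hH(t_j).\tag{9}$$
Taking $H(p)=p$ shows that $\xi_t$ has average $m_j-t_j$ on cell $j$.

**Lemma 4.** *Let $g\in L^1(I;\mathbb R^N)$. For all large $l$, there is a random admissible $t$ with $\mathbb E\int\xi_t\,g\,dp=0$.*

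*Proof.* The case $g=0$ is trivial. Otherwise, pass to a basis of the span of the components of $g$, so that they are linearly independent in $L^1$. The set of vectors $\int\xi_tg$ with $t$ admissible is compact. We show that its convex hull contains zero for large $l$.

Suppose this fails for infinitely many $l$. Separation gives unit vectors $y_l$ with $\int\xi_t\,(y_l\cdot g)<0$ for all admissible $t$. Along a subsequence, $y_l\to y$. Since $y\cdot g\ne0$ in $L^1$, there is a continuous $\sigma:I\to[-\eta,\eta]$ with $\int\sigma\,(y\cdot g)>0$.

Choose $t_j=m_j-\sigma(m_j)h$. Then $\xi_t/h$ is bounded by one and has cell averages $\sigma(m_j)$. It therefore converges to $\sigma$ when tested against any $L^1$ function. Hence
$$h^{-1}\int\xi_t\,(y_l\cdot g)\to\int\sigma\,(y\cdot g)>0,$$
a contradiction. ∎

By Lemma 3, we can define $g_0,\kappa\in L^1$ as the densities on $I^\circ$ of the signed measures
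$$E\mapsto\sum_u\int_{\{\rho_u\in E\}}\partial_pR_u(\theta,\rho_u)\,d\mu_u,\qquad E\mapsto-\sum_u\int_{\{\rho_u\in E\}}\partial_p^2R_u(\theta,\rho_u)\,d\mu_u.$$
Then $\int\kappa=C$. Each $|G_{uv}|$ is absolutely continuous on $[\underline p,\bar p)$ with integrable derivative. Apply Lemma 4 to the vector consisting of $g_0$ and all the $|G_{uv}|'$, and round the optimal policy with the resulting thresholds.

The rounded policy is fair. For TVD this follows from data processing. For EMD, (1) and (9) bound the new distance by
$$\int|G_{uv}|-\mathbb E\int\xi_t|G_{uv}|'=\int|G_{uv}|.$$

Endpoint prices do not move. Since $\partial_p^2R_u$ is uniformly continuous on $\Theta_u\times I$, Taylor's formula gives
$$r^*-r^l\le-\mathbb E\int\xi_tg_0+\frac12\,\mathbb E\int\xi_t^2\kappa+o(h^2).$$
The first term is zero. Admissibility implies $0\le|\xi_t(p)|-\operatorname{dist}(p,P_l)\le2\eta h$, so $|\xi_t^2-\operatorname{dist}(\cdot,P_l)^2|\le4\eta h^2$. By (8),
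$$\limsup_{l\to\infty}h^{-2}(r^*-r^l)\le\frac C{24}+2\eta\int|\kappa|.$$
Letting $\eta\downarrow0$ completes the proof of Theorem 2. ∎

## C PROOF OF THEOREM 3

Choose $\gamma>0$ such that $\partial_p^2R_u\le-\gamma$ for every customer. We first find a finite set $X\subset I$ such that every fair policy satisfies
$$r^*-\operatorname{Rev}(\pi)\ge\frac\gamma2\sum_u\int\operatorname{dist}(p,X)^2\,d\alpha_u.\tag{10}$$

**TVD.** For each nonempty $S$ and each choice of one customer $\theta_u$ from every group $u\in S$, put the maximizer $x^*$ of $\sum_{u\in S}R_u(\theta_u,\cdot)$ in $X$.

Decompose the price distributions of $\pi$ as in Lemma 1(a). Under $\beta_S$, attach to the price $p$ independent customers $\theta_u\sim\pi_u(\cdot\mid p)$, for $u\in S$. Then replace $p$ by their maximizer $x^*$. This preserves the type distributions and the mass of each $\beta_S$, so the new policy is fair. By strong concavity, the replacement gains at least $\frac\gamma2|S|(p-x^*)^2$. The new revenue is at most $r^*$, which proves (10).

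**EMD.** By Lemma 1(b), we can optimize over joint distributions of $(\boldsymbol\theta,\mathbf x)$ with $\theta_u\sim\mu_u$ and $\mathbf x\in Q$. Lagrange duality gives $r^*=\sup\mathbb E\,\mathcal L(\boldsymbol\theta,\mathbf x)$ over all such distributions, where
$$\mathcal L=\sum_uR_u(\theta_u,x_u)+\sum_{u<v}\lambda_{uv}\big(\epsilon_{uv}-|x_u-x_v|\big),\qquad\lambda_{uv}\ge0.$$
For each of the finitely many $\boldsymbol\theta$, this function is $\gamma$-strongly concave on the convex set $Q$. Put the coordinates of its maximizer $\mathbf x^*(\boldsymbol\theta)$ in $X$. For the joint distribution representing a fair policy,
$$r^*\ge\mathbb E\,\mathcal L(\boldsymbol\theta,\mathbf x^*)\ge\mathbb E\,\mathcal L(\boldsymbol\theta,\mathbf x)+\frac\gamma2\mathbb E\|\mathbf x-\mathbf x^*\|^2\ge\operatorname{Rev}(\pi)+\frac\gamma2\mathbb E\|\mathbf x-\mathbf x^*\|^2.$$
This proves (10).

**The two limits.** For $x\in X$, let $\hat x=(x-\underline p)/(\bar p-\underline p)$. By Dirichlet's simultaneous approximation theorem, there are integers $N\to\infty$ with $\operatorname{dist}(N\hat x,\mathbb Z)\to0$ for all $x\in X$.

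First take $l=N+1$. Every $x\in X$ is then within $o(h)$ of $P_l$. An optimal policy exists by compactness, and by (10) it is supported on $X$. So (2) gives $r^*-r^l=o(h^2)$ along this sequence.

Next take $l=N+2$. For $x\in X\cap I^\circ$,
$$\operatorname{dist}(x,P_l)/h=\operatorname{dist}((N+1)\hat x,\mathbb Z)\to\operatorname{dist}(\hat x,\mathbb Z)>0.$$
Hence, for some $c>0$ and all large such $l$, every interior grid point is at distance at least $ch$ from $X$. Suppose the gap is $o(h^2)$ along this sequence. By (10), optimal grid policies put vanishing mass on interior prices. A weak limit of these policies is fair, optimal and supported on $\{\underline p,\bar p\}$. Such a policy lies on every grid, so the gap is then always zero. Finally, the upper limit is finite by Theorem 1. ∎

## D PROOFS OF THE PROPOSITIONS

**Proof of Proposition 4.** (a) Each customer's grid maximizers converge to that customer's unique maximizer. There are finitely many customers. For large $l$, the map sending a price to the nearest of their maximizers therefore sends $\tilde\alpha^l_u$ to $\tilde\alpha_u$, for all $u$ at once. Data processing gives $\epsilon_{uv}\le\epsilon^l_{uv}$. If different groups share no maximizer, then $\delta=\epsilon_{uv}\le\epsilon^l_{uv}\le\delta$.

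(b) Let $I=[1,2]$ and $\delta=1/2$. Take one customer in each of two groups, with $D_u=2x_u-p$, $x_1=1$ and $x_2=4/3$. Offering $p$ to customer $u$ loses $(p-x_u)^2$ relative to the unconstrained optimum.

EMD bounds the difference of mean prices. By Jensen's inequality, a budget $\epsilon\le1/3$ thus forces a total loss of at least $(1/3-\epsilon)^2/2$. The continuous budget is $1/6$, and the prices $13/12$ and $5/4$ attain the loss $1/72$.

If $l\equiv2\pmod3$, the grid maximizers are $1$ and $4/3-h/3$. The recomputed budget is $(1-h)/6$, so the loss is at least $(1+h)^2/72$. The gap is therefore at least $h/36$. ∎

**Proof of Proposition 5.** Use thresholds $t_j=p_j+Uh$ with one uniform $U$. The revenue bound (2) still holds. Two prices at distance $x$ are rounded to distance $x+Z$, where $\mathbb EZ=0$ and $|Z|\le h$. The derivative of $x^q$ is Hölder continuous of order $\min\{q-1,1\}$ on bounded intervals. Hence
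$$\mathbb E(x+Z)^q\le x^q+O(h^{\min\{q,2\}}).$$
Applying this to an optimal coupling bounds the increase in each $W_q^q$. Since $W_q^q$ is jointly convex and the budgets are positive, offering $\underline p$ with probability $O(h^{\min\{q,2\}})$ restores fairness. This proves the upper bound.

For $q\ge2$, the example in Appendix A shows that the exponent is optimal. For $q<2$, take two groups of weight one and a fixed budget $0<\epsilon<(\bar p-\underline p)/2$. For large $l$, define $z$ and $\lambda$ by
$$z^q+(h/2)^q=2\epsilon^q,\qquad\lambda=1/(qz^{q-1}).$$
Group 1 has revenue $2\bar p-p$. Group 2 has revenue $sp$, where $s$ is equally likely to be $1$ or $s_0=\lambda q(h/2)^{q-1}\le1$. These curves and their derivatives are bounded uniformly in $l$.

Given a fair policy, couple the two groups' prices optimally and let $x$ be the second price minus the first. Since $s\le1$ and $\mathbb E|x|^q\le\epsilon^q$,
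$$\operatorname{Rev}(\pi)\le2\bar p+\mathbb E(s-1)\,\underline p+\lambda\epsilon^q+\mathbb E\big[sx-\lambda|x|^q\big].$$
The last integrand is maximized at $x=z$ when $s=1$, and at $x=h/2$ when $s=s_0$. Offering group 1 the price $\underline p$ and group 2 the corresponding price $\underline p+x$ is fair and attains the resulting bound.

On the grid, $y=x/h$ is an integer, and
$$s_0x-\lambda|x|^q=\lambda h^q\big(q2^{1-q}y-|y|^q\big).$$
The expression in parentheses is strictly concave with its maximum at $y=1/2$. Its value at every integer is below that maximum by at least a constant $c_q>0$. Hence $r^*-r^l\ge c_q\lambda h^q/2=\Omega(l^{-q})$. ∎
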